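\documentclass[notitlepage,showkeys]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\df}{df}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\beps}{\bar\varepsilon}

\begin{document}

\title{Accuracy of Message Passing on Every Subset of a Subexponential Gaussian Pool\\ and Consequences for Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Active learning and data pruning produce training sets whose samples are not independent, so the usual guarantees for approximate message passing (AMP) do not apply. We prove a guarantee that does not use independence. For an isotropic Gaussian prior and bounded log-concave likelihoods with nonzero evidence, the scalar-variance AMP equations have a unique fixed point on any data matrix. The error of its Bethe free entropy is controlled by the error of the Marchenko--Pastur law for weighted ridge regression on the same matrix. For a pool of $P$ standard Gaussian samples in dimension $N$, it follows that AMP gives the logarithm of the perceptron's Gardner volume with relative error $O(\rho\ln^2(1/\rho))$ when $\rho=\sqrt{\ln P/N}$ is small. This holds with high probability for all subsets and all realizable labelings at once. The worst-case error thus vanishes for subexponential pools, and we show that it does not vanish for exponential ones. For pools of linear size and volumes bounded below, the fixed point also gives the posterior mean and, on average over the unlabeled samples, the label uncertainties. In that regime a damped AMP with a scan over the variance reaches any fixed accuracy in a number of iterations independent of $N$.
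\end{abstract}

\keywords{Active learning, Perceptron model, Gardner volume, Bethe free entropy, Message-passing algorithms}

\maketitle

\section{Introduction}\label{sec:intro}

In pool-based active learning, the learner holds a set of unlabeled samples and decides which of them enter the training set. Each decision may depend on the labels seen so far. In data pruning it may depend on all the labels. Either way, the training set is not a collection of independent samples, even when the pool is. This removes the hypothesis on which the mean-field theory of learning rests.

Cui, Saglietti and Zdeborov\'a \cite{CSZ} studied sample selection in the teacher-student perceptron. They ranked the subsets of a Gaussian pool by their Gardner volume, computed the large deviations of this volume with the replica method, and proposed selection rules based on approximate message passing (AMP). Both their rules and their measurements of the volume run AMP on selected data. They point out that neither convergence nor consistency is guaranteed there, and they rely on numerical agreement. This raises a general question: how much freedom can a selection rule have before mean-field theory stops describing the data it selects?

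We show that, as long as the pool is not exponentially large, the rule can be arbitrary. Take $P\ge N$ standard Gaussian samples in dimension $N$, with $\rho=\sqrt{\ln P/N}$ small, and a standard Gaussian prior on the weights. With high probability, every subset with every realizable labeling satisfies
\begin{equation}\label{eq:headline}
|\ln v-\ln v_B|\le C\rho\ln^2(1/\rho)\,|\ln v_B| .
\end{equation}
Here $v$ is the Gardner volume and $v_B$ is its Bethe estimate, read off the unique fixed point of scalar-variance AMP. The rule may be adaptive, know the teacher and use unlimited computation. The subset may have any size and the volume may be arbitrarily small. The restriction on the pool is necessary: for any $c>0$, a pool of size $e^{cN}$ contains a training set on which the estimate fails.

The bound \eqref{eq:headline} comes from a deterministic comparison, which is the main result of this work. For any data matrix, an isotropic Gaussian prior and bounded log-concave likelihoods, we bound the error of the Bethe approximation in terms of its worst error in weighted ridge regression on that matrix. A question about nonlinear posteriors thereby becomes a question of linear algebra. The proof uses no cavity argument and no state evolution.

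Section~\ref{sec:def} sets up the problem and reviews earlier work. Section~\ref{sec:ridge} states the comparison, and section~\ref{sec:pool} applies it to Gaussian pools. Section~\ref{sec:algo} turns to the estimates used in active learning and to their computation. The proofs are in the appendices.

\section{Definition of the problem and related work}\label{sec:def}

A \emph{pool} is a matrix $F\in\R^{P\times N}$, $N\ge2$, whose rows $F_\mu$ are unit vectors. In a \emph{Gaussian pool} the rows are independent standard Gaussian vectors divided by their norms. Normalizing loses nothing, since the norm can be absorbed in the likelihood.

A \emph{factor} is an upper semicontinuous log-concave function $\psi:\R\to[0,1]$ that is not almost everywhere zero. Given one factor per sample, the evidence is
\begin{equation}
Z=\E_{x\sim\mathcal N(0,I_N)}\prod_{\mu=1}^P\psi_\mu(F_\mu\cdot x).
\end{equation}
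We always assume $Z>0$, and write $\langle\cdot\rangle$ for the corresponding posterior average. A sample that is not selected has $\psi_\mu\equiv1$. The \emph{perceptron} with training set $(S,y)$ has $\psi_\mu(z)=\mathbf 1\{y_\mu z\ge0\}$ for $\mu\in S$, where $y_\mu=\pm1$. Its Gardner volume is $v=Z^{1/N}$, and we call the labeling realizable when $Z>0$. Logistic, probit and Gaussian likelihoods are also factors, up to normalization.

With $\xi$ a standard normal variable and $V>0$, define
\begin{equation}
L_\mu(\omega,V)=\ln\E\,\psi_\mu(\omega+\sqrt V\xi),\qquad
J_\mu(z,V)=\inf_{\omega}\Big\{L_\mu(\omega,V)+\frac{(z-\omega)^2}{2V}\Big\}.
\end{equation}
The fixed-point equations of AMP \cite{TAP,Mezard,DMM,Rangan} are
\begin{equation}\label{eq:amp}
m=F^{\top}g,\qquad \omega=Fm-Vg,\qquad g_\mu=\partial_\omega L_\mu(\omega_\mu,V),\qquad
\frac1V=1-\frac1N\sum_\mu\partial^2_\omega L_\mu(\omega_\mu,V).
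\end{equation}
This is the scalar-variance form, obtained from Algorithm 2 of \cite{CSZ} by the usual replacement of $F_{\mu i}^2$ by $1/N$. It is the only form considered here. Its solutions are the critical points of the Bethe, or TAP, free entropy \cite{KMTZ,RSRFC}
\begin{equation}\label{eq:bethe}
\cB(m,V)=-\frac{|m|^2}{2}+\frac N2(1+\ln V-V)+\sum_\mu J_\mu(F_\mu\cdot m,V).
\end{equation}
We set $\ln Z_B=\sup_{m,V}\cB(m,V)$ and $v_B=Z_B^{1/N}$.

For independent samples the theory is well developed. Gardner's formula \cite{Gardner} was proved in \cite{ST}, the free entropy of teacher-student generalized linear models in \cite{Barbier}, and state evolution in \cite{Bolthausen,BM}. The accuracy of the TAP free entropy in linear regression with i.i.d.\ design is studied in \cite{QS,CFLM}, and recently below the scale of sample fluctuations in \cite{LY}. For selected data, sharp asymptotics have been derived for particular families of rules \cite{SOS,Sorscher,KMT,CuiLu,CMM}. For arbitrary matrices, convergent variants of AMP are known \cite{RFSK,RSFS}, but those results do not compare the fixed point of sum-product AMP with a non-Gaussian posterior. We know of no published accuracy guarantee that covers all subsets and labelings of a pool.

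Several earlier ideas enter the proof or anticipate it. Opper and Winther \cite{OW} derived TAP equations by requiring their variance to agree with linear response. We show that the failure of this agreement bounds the error of the free entropy. The heat flow we use is that of stochastic localization \cite{Eldan}, which was combined with TAP approximations to sample from spin glasses in \cite{EMS,DLSS}. Using the heat flow to reduce an inequality to the Gaussian case is classical for Brascamp--Lieb inequalities \cite{CLL,BCCT}. Subag \cite{Subag} found that the TAP correction of spherical spin glasses concentrates strongly enough to hold uniformly over magnetizations. Our uniqueness proof uses the improved Poincar\'e inequality of \cite{CFM}.

\section{Ridge regression as a test of the Bethe approximation}\label{sec:ridge}

Let $D$ be a diagonal matrix of weights $D_\mu\ge0$. Ridge regression with these weights has
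\begin{equation}
\df(D)=\tr\big[F^\top DF\,(I+F^\top DF)^{-1}\big]
\end{equation}
degrees of freedom. The Marchenko--Pastur prediction for this number \cite{MP} is the unique solution $k=k(D)\in[0,N)$ of
\begin{equation}\label{eq:mp}
k=\sum_\mu\frac{(1-k/N)D_\mu}{1+(1-k/N)D_\mu}.
\end{equation}
We attach to the pool the worst relative error of this prediction,
\begin{equation}
\varepsilon(F)=\sup_{D\ne0}\Big|\frac{\df(D)}{k(D)}-1\Big|,\qquad
\beps=\varepsilon(F)+\fr{}{}28\,\frac{\ln(eP)}{N}.
\end{equation}
These quantities involve neither labels nor likelihoods. Since weights may vanish, they already account for every subset.

\begin{theorem}[Comparison with ridge regression]\label{thm:main}
Let $F$ be any pool, and take any factors with $Z>0$.
\begin{itemize}
\item[(a)] Equations \eqref{eq:amp} have exactly one solution with $V>0$. It gives the unique maximizer $(m_B,V_B)$ of $\cB$.
\item[(b)] For the perceptron, $|\ln Z-\ln Z_B|\le\beps\,|\ln Z_B|$.
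\item[(c)] For general factors, if $\beps\le1/8$, then
\[
|\ln Z-\ln Z_B|\le2\beps\,(N+|\ln Z|),\qquad |\langle x\rangle-m_B|^2\le24\,\beps\,(N+|\ln Z|).
\]
\end{itemize}
\end{theorem}

We outline the argument here and give it in full in appendices~\ref{app:scalar} and~\ref{app:heat}. Replace the prior by $\mathcal N(h,tI)$. The exact log-evidence then solves $\partial_t\Psi=\frac12|\nabla\Psi|^2+\frac12\Delta\Psi$, where the space variable is $h$. The Bethe log-evidence has the same value at $t=0$ and satisfies
\begin{equation}\label{eq:idea}
\partial_t\Psi-\frac12|\nabla\Psi|^2=-\frac{k(tD)}{2t},\qquad \frac12\Delta\Psi\approx-\frac{\df(tD)}{2t}.
\end{equation}
Here $D_\mu$ is the curvature of $-J_\mu$ at the fixed point, and the second relation omits a rank-one term. The Bethe log-evidence therefore solves the exact equation with a diffusion coefficient that is off by a factor $1\pm\beps$. The maximum principle turns this into the stated bounds. Since the factor is controlled for every $D$, we never need to know how the fixed point depends on the data.

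\section{The Gardner volume of all subsets of a Gaussian pool}\label{sec:pool}

\subsection{Uniform accuracy}

By the Cauchy--Binet formula, ridge regression is governed by the Gram determinants of subsets of at most $N$ samples. In a Gaussian pool, a deviation of order $N$ in the logarithm of such a determinant typically has probability $e^{-cN^2}$. There are only about $P^N$ subsets, so selection cannot produce one. Appendix~\ref{app:gauss} makes this quantitative.

\begin{theorem}[Gaussian pools]\label{thm:pool}
There are absolute constants $C,\rho_0>0$ such that the following holds. Let $F$ be a Gaussian pool with $P\ge3$ and $\rho=\sqrt{\ln P/N}\le\rho_0$. With probability at least $1-P^{-2}$,
\[
\beps\le C\rho\ln^2(1/\rho).
\]
On this event, \eqref{eq:headline} holds for every subset and every realizable labeling, and the bounds of Theorem~\ref{thm:main}(c) hold for all factors with $Z>0$, however they depend on $F$.
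\end{theorem}

Consider the setting of \cite{CSZ}, where $P=\alpha N$ and the labels come from a Gaussian teacher. The teacher produces each labeling of the pool with probability equal to its evidence. So with probability at least $1-2^{-P}$ the whole pool, and hence every subset, has $v\ge4^{-\alpha}$. Theorem~\ref{thm:pool} then gives, with high probability,
\begin{equation}
\max_S|\ln v(S)-\ln v_B(S)|=O(N^{-1/2}\ln^{5/2}N).
\end{equation}
The histogram of volumes over all subsets is thus the one measured by AMP, up to a vanishing displacement. This includes the exponentially rare subsets at both edges.

\subsection{Limits of validity}

\begin{theorem}[Sharpness]\label{thm:sharp}
For a Gaussian pool, each of the following holds with probability tending to one as $N\to\infty$.
\begin{itemize}
\item[(a)] If $P\ge e^{cN}$ for a fixed $c>0$, some perceptron training set has $|S|\le N$, $v\ge1/2$ and $\ln v-\ln v_B\ge c'$, where $c'>0$ depends only on $c$.
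\item[(b)] If $P\ge N$, some subset with Gaussian factors has $|\ln Z|\le N\ln N$ and $|\ln Z-\ln Z_B|\ge c''\sqrt N$, where $c''>0$ is absolute.
\end{itemize}
\end{theorem}

By (a) and Theorem~\ref{thm:pool}, the worst-case relative error tends to zero exactly when $\ln P=o(N)$, for pools with $P\ge N$. By (b), for polynomial pools the rate $N^{-1/2}$ for the log-evidence of general factors is optimal up to logarithms. The proof is in appendix~\ref{app:sharp}.

\section{Algorithmic implications}\label{sec:algo}

In this section we consider the perceptron on a Gaussian pool with $P=\lfloor\alpha N\rfloor$, and training sets with $v\ge v_0$. The numbers $\alpha>0$ and $v_0\in(0,1)$ are fixed, and constants $C$ may depend on them. As noted above, $v_0=4^{-\alpha}$ covers all subsets labeled by a Gaussian teacher.

\subsection{Estimator and label uncertainties}

The selection rules of \cite{CSZ} sort the unlabeled samples using $\erf(F_\mu\cdot m_B/\sqrt{2V_B})$, which stands in for the student's posterior mean of the label. The next theorem justifies this at every step of any selection procedure, on average over the pool.

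\begin{theorem}\label{thm:pred}
With probability tending to one, every training set with $v\ge v_0$ satisfies
\[
\frac1N|\langle x\rangle-m_B|^2+\frac1N\sum_{\mu\notin S}\Big[\langle\sign(F_\mu\cdot x)\rangle-\erf\Big(\frac{F_\mu\cdot m_B}{\sqrt{2V_B}}\Big)\Big]^2\le C\,\frac{\ln^{5/2}N}{\sqrt N}.
\]
\end{theorem}

\subsection{A damped AMP that converges}

It was observed in \cite{CSZ} that AMP needs damping on selected data. We fix the variance $V\in(0,1]$, start from $g^0=0$, and iterate
\begin{equation}\label{eq:damped}
m^t=F^\top g^t,\qquad
g^{t+1}_\mu=(1-\gamma)g_\mu^t+\gamma\,\partial_\omega L_\mu(F_\mu\cdot m^t-Vg^t_\mu,V),\qquad \gamma=\frac V{\|F\|^2}.
\end{equation}
After $t$ steps, the run is scored by
\begin{equation}\label{eq:score}
\frac N2(1+\ln V-V)+\Omega_V(g^t),\qquad
\Omega_V(g)=\frac12|F^\top g|^2+\sum_{\mu\in S}\sup_z\{J_\mu(z,V)-g_\mu z\}.
\end{equation}
Given $\delta\in(0,1)$, perform $\lceil1/\delta\rceil$ steps for each $V$ in a grid of mesh $\delta$ on $[v_0^4,1]$. Let $N\ln\hat v$ be the largest score and $\hat m$ the last iterate of that run.

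\begin{theorem}\label{thm:algo}
With probability tending to one, for every $\delta\in(0,1)$ and every training set with $v\ge v_0$,
\[
|\ln\hat v-\ln v_B|+\frac1N|\hat m-m_B|^2\le C\delta .
\]
\end{theorem}

The procedure uses $O(\delta^{-2})$ matrix-vector products, whatever the dimension and the selection rule. Theorems~\ref{thm:pred} and~\ref{thm:algo} are proved in appendix~\ref{app:algo}.

\section{Conclusions}

For an isotropic Gaussian prior and bounded log-concave likelihoods, the Bethe approximation is accurate on any pool of subexponential size on which the Marchenko--Pastur law is accurate for all weighted ridge regressions. Subexponential Gaussian pools have this property, so no selection of samples or labels can invalidate the approximation there. Exponential pools can.

We have not evaluated the replica symmetric complexity of \cite{CSZ}. Our results only show that it may be computed with the explicit functional \eqref{eq:bethe} in place of the true volume. We make no claim about undamped AMP or about state evolution on selected data. Log-concavity is essential to the proof, and discrete weights remain open. It would also be interesting to apply the same comparison to expectation propagation, which adapts to the spectrum of the data.

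\appendix

\section{Notations and the scalar channel}\label{app:scalar}

We write $F_A$ for the submatrix of rows in $A$, and $c,C$ for positive constants that may change from line to line. We use three standard facts.
\begin{itemize}
\item[(S1)] If a law on $\R^d$ has density $e^{-\varphi}$ with $\varphi-|x|^2/2$ convex, then $\Var f\le\E|\nabla f|^2$ \cite{BL}. Applying this to exponential tilts shows that its centered unit marginals satisfy $\E e^{sX}\le e^{s^2/2}$.
\item[(S2)] The singular values of a $j\times N$ standard Gaussian matrix, $j\le N$, lie in $\sqrt N\pm(\sqrt j+s)$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}.
\item[(S3)] A $1$-Lipschitz function on the unit sphere of $\R^N$ deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2}$ \cite{Vershynin}.
\end{itemize}

Fix a factor $\psi$, drop the index $\mu$, and let $\mathcal I$ be the interior of the interval $\{\psi>0\}$. Substituting $\omega=z-Vg$ gives
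\begin{equation}\label{eq:Jg}
J(z,V)=\inf_g\,\ln\E\big[\psi(z+\sqrt V\xi)\,e^{-g\sqrt V\xi}\big].
\end{equation}
Thus $J$ is upper semicontinuous, $J\le0$, and $J=-\infty$ for $z\notin\mathcal I$. For $z\in\mathcal I$, the function of $g$ in \eqref{eq:Jg} is coercive and has positive second derivative. Its minimum is at the unique $\omega$ for which the tilted law $\propto\psi(u)e^{-(u-\omega)^2/2V}du$ has mean $z$, that is, $z=\omega+V\partial_\omega L$. By the implicit function theorem, $J$ is smooth on $\mathcal I\times(0,\infty)$. At this $\omega$, put
\[
w=-V\partial_\omega^2L,\qquad D=-J_{zz},\qquad r=VJ_{zV},\qquad q=\frac w2-V^2J_{VV}.
\]

\begin{lemma}\label{lem:scalar}
We have $J_z=\partial_\omega L$, $J_V=-w/(2V)$, $D\ge0$ and $w=VD/(1+VD)$. Moreover,
\[
r^2\le Dq,\qquad 0\le q\le7w\ln(e/w).
\]
\end{lemma}

\begin{proof}
Let $X=(u-z)/\sqrt V$ under the tilted law, and $s_j=\E X^j$. Then $s_2=1-w$, and (S1) applies to $X$, so $0\le w<1$. The first identities follow from the envelope theorem and the equation $2\partial_VL=\partial_\omega^2L+(\partial_\omega L)^2$.

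The tilted laws form an exponential family with statistics $u$ and $u^2$. The score for varying $z$ at fixed $V$ is $X/(\sqrt Vs_2)$. The score for varying $V$ at fixed $z$ is $(X^2-s_2-s_3X/s_2)/(2V)$. Hence the variance $Vs_2$ has $z$-derivative $\sqrt Vs_3/s_2$ and $V$-derivative $R/2$, where
\[
R=\E(X^2-s_2-s_3X/s_2)^2=s_4-s_2^2-s_3^2/s_2\ge0.
\]
Differentiating $J_V=(s_2-1)/(2V)$ gives
\begin{equation}\label{eq:moments}
D=\frac{w}{Vs_2},\qquad r=\frac{s_3}{2\sqrt Vs_2},\qquad 4q=2s_2-R=2s_2+s_2^2-s_4+\frac{s_3^2}{s_2}.
\end{equation}
The remaining claims are closed conditions on moments. By approximation we may assume that $X$ is centered with a smooth density $e^{-\varphi}$, where $\varphi''\ge1$ is bounded.

The next step is the argument of \cite{CFM}. For a polynomial $f$ with $\E f=0$, let $\chi(x)=e^{\varphi(x)}\int_x^\infty fe^{-\varphi}$, so that $f=\varphi'\chi-\chi'$. Integration by parts and (S1) give
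\[
\E f^2=\E f'\chi=\E\chi'^2+\E\varphi''\chi^2\ge2\Var\chi+(\E\chi)^2 .
\]
Therefore
\[
\E f^2\le2\E f'\chi-2\Var\chi-(\E\chi)^2\le\tfrac12\Var f'+(\E f')^2.
\]
For $f=X^2-s_2+aX$ this reads $wa^2-2as_3+(2s_2+s_2^2-s_4)\ge0$ for all real $a$. So $2s_2+s_2^2-s_4\ge0$ and $w(2s_2+s_2^2-s_4)\ge s_3^2$. With \eqref{eq:moments} and $w+s_2=1$, we get $q\ge0$ and $Dq\ge r^2$.

For the upper bound, let $\tau\ge0$ be the function $\chi$ for $f=X$, so that $\E[X\phi(X)]=\E[\tau\phi']$ for polynomials $\phi$. Put $\bar\tau=1-\tau$. Then $\bar\tau(x)=e^{\varphi(x)}\int_x^\infty(\varphi'(u)-u)e^{-\varphi(u)}du\ge0$, because $\varphi'(u)-u$ is nondecreasing with mean zero. Taking $\phi=X,X^2,X^3$ gives
\[
\E\bar\tau=w,\qquad s_3=-2\E\bar\tau X,\qquad s_4=3s_2-3\E\bar\tau X^2 .
\]
By \eqref{eq:moments} and Cauchy--Schwarz, $4q\le(3+4w/s_2)\,\E\bar\tau X^2$. By (S1), $\E e^{X^2/4}\le\sqrt2$. Jensen's inequality under the weight $\bar\tau/w$ then gives $\E\bar\tau X^2\le4w\ln(\sqrt2/w)$. This proves the bound for $w\le1/2$. For $w>1/2$, use $q\le s_2/2\le w/2$.
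\end{proof}

\section{Heat-flow computation}\label{app:heat}

This appendix proves Theorem~\ref{thm:main}. For $h\in\R^N$ and $t>0$, the Bethe functional of the prior $\mathcal N(h,tI)$ is
\[
\cB_{h,t}(m,V)=-\frac{|m-h|^2}{2t}+\frac N2\Big(1+\ln\frac Vt-\frac Vt\Big)+\sum_\mu J_\mu(F_\mu\cdot m,V).
\]
Let $\Psi(h,t)=\sup\cB_{h,t}$, so that $\Psi(0,1)=\ln Z_B$.

\subsection{Uniqueness of the fixed point}

The functional is finite and smooth where $F_\mu\cdot m\in\mathcal I_\mu$ for all $\mu$, and equals $-\infty$ elsewhere. This open convex set of vectors $m$ is nonempty because $Z>0$. With the quantities of Lemma~\ref{lem:scalar} evaluated at $(F_\mu\cdot m,V)$, put
\[
k=\sum_\mu w_\mu,\qquad H=F^\top DF,\qquad \mathbf r=\sum_\mu r_\mu F_\mu,\qquad Q=\sum_\mu q_\mu .
\]
At a critical point, the $V$-equation reads $k=N(1-V/t)<N$. Since $w_\mu=VD_\mu/(1+VD_\mu)$, this is equation \eqref{eq:mp} for the weights $tD$. Hence
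\begin{equation}\label{eq:kmp}
k=k(tD).
\end{equation}
Minus the Hessian of $\cB_{h,t}$, evaluated on the direction $(\dot m,Vb)$, is
\begin{equation}\label{eq:hess}
\frac{|\dot m|^2}{t}+\frac{N-k}2\,b^2+\big[\dot m^\top H\dot m-2b\,\mathbf r\cdot\dot m+Qb^2\big].
\end{equation}
The bracket is a sum of nonnegative forms, by Lemma~\ref{lem:scalar}. So the Hessian is negative definite at every critical point, and $\mathbf r\mathbf r^\top\preceq QH$.

For fixed $V$, the functional is upper semicontinuous and strongly concave in $m$. It has a unique maximizer $m(V)$, which is smooth in $V$. The function $V\mapsto\cB_{h,t}(m(V),V)$ tends to $-\infty$ at $0$ and at $\infty$, and has negative second derivative at each critical point. It therefore has exactly one critical point. Thus $\cB_{h,t}$ has a unique critical point, which is its maximizer and depends smoothly on $(h,t)$. By Lemma~\ref{lem:scalar}, the critical points of $\cB_{0,1}$ correspond exactly to the solutions of \eqref{eq:amp}. This proves (a).

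\subsection{The approximate heat equation}

The envelope theorem gives $\nabla\Psi=(m-h)/t$ and
\begin{equation}\label{eq:time}
\partial_t\Psi=\frac12|\nabla\Psi|^2-\frac k{2t}.
\end{equation}
Differentiate the critical point equations in $h$ and eliminate $b$ using \eqref{eq:hess}. This gives
\[
\nabla_hm=(I+t\tilde H)^{-1},\qquad \tilde H=H-\frac{\mathbf r\mathbf r^\top}{Q+(N-k)/2}.
\]
With $\theta=Q/(Q+(N-k)/2)\in[0,1)$, we have $(1-\theta)H\preceq\tilde H\preceq H$. In particular $\Psi$ is concave in $h$, and
\begin{equation}\label{eq:lap}
\Delta\Psi=-\frac{\tilde k}t,\qquad \tilde k=N-\tr(I+t\tilde H)^{-1}.
\end{equation}

We claim that
\begin{equation}\label{eq:key}
|\tilde k-k|\le\beps\,k .
\end{equation}
Write $\df=\df(tD)$. Then $\df-\tilde k$ is the trace of $(I+t\tilde H)^{-1}-(I+tH)^{-1}$. This matrix is positive semidefinite of rank at most one, so its trace equals its norm. With $s$ ranging over the eigenvalues of $tH$,
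\[
0\le\df-\tilde k\le\max_s\Big[\frac1{1+(1-\theta)s}-\frac1{1+s}\Big]\le\theta\max_s\frac s{1+s}\le\theta\min(1,\df).
\]
Let $\kappa=28\ln(eP)/N$. If $k\ge N/2$, the last expression is at most $1\le\kappa k$. Otherwise Lemma~\ref{lem:scalar} and concavity give $\theta\le4Q/N\le28k\ln(eP/k)/N$. This is at most $\kappa k$ when $k\ge1$, and at most $\kappa$ when $k<1$. In every case,
\[
0\le\df-\tilde k\le\kappa\max(k,\df).
\]
By \eqref{eq:kmp}, $|\df-k|\le\varepsilon(F)k$. So $\tilde k\le(1+\varepsilon(F))k$. If $\df\ge k$ then $\tilde k\ge(1-\kappa)k$, and otherwise $\tilde k\ge(1-\varepsilon(F)-\kappa)k$. This proves \eqref{eq:key}.

\subsection{Maximum principle}

For $a>0$, define
\[
\cF(a)=a\ln\E_{x\sim\mathcal N(0,aI)}\prod_\mu\psi_\mu(F_\mu\cdot x)^{1/a}.
\]
We show that
\begin{equation}\label{eq:sandwich}
\cF\Big(\frac1{1-\beps}\Big)\le\ln Z_B\le\cF\Big(\frac1{1+\beps}\Big),
\end{equation}
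where the left inequality assumes $\beps<1$.

Suppose first that each $u_\mu=-\ln\psi_\mu$ is finite and $\ell$-Lipschitz. In \eqref{eq:Jg}, Jensen's inequality gives $J_\mu(z,V)\ge-u_\mu(z)-\ell\sqrt V$. Choosing for $-g$ a subgradient of $u_\mu$ at $z$ gives $J_\mu(z,V)\le-u_\mu(z)$. With $U(h)=\sum_\mu u_\mu(F_\mu\cdot h)$, it follows that
\[
-U(h)-P\ell\sqrt t\le\Psi(h,t)\le-U(h)+\tfrac12t(P\ell)^2 .
\]
Since also $\Psi\le0$, the function $\Theta=e^{\Psi/a}$ is bounded and smooth for $t>0$, and extends continuously to $t=0$ with value $e^{-U/a}$. By \eqref{eq:time} and \eqref{eq:lap},
\[
\partial_t\Theta-\frac a2\Delta\Theta=\frac{\Theta}{2at}\,(a\tilde k-k).
\]
By \eqref{eq:key}, the right side is nonpositive for $a=1/(1+\beps)$ and nonnegative for $a=1/(1-\beps)$. The bounded solution of the heat equation with the same initial value equals $e^{\cF(a)/a}$ at $(0,1)$. The maximum principle for bounded sub- and supersolutions now gives \eqref{eq:sandwich}.

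For general factors, use the convex Lipschitz functions $u_\mu^{\ell}(z)=\inf_s\{u_\mu(s)+\ell|z-s|\}$, which increase to $u_\mu$ as $\ell\to\infty$. The corresponding $\cF^\ell(a)$ decrease to $\cF(a)$. Infima commute with decreasing limits, so $\cB^\ell$ decreases pointwise to $\cB$. The superlevel sets of the $\cB^\ell$ are compact and nested, so $\max\cB^\ell$ decreases to $\max\cB$. Thus \eqref{eq:sandwich} holds in general.

\subsection{Consequences}

For the perceptron, the product of the factors is the indicator of a cone, so $\cF(a)=a\ln Z$. Then \eqref{eq:sandwich} reads $(1+\beps)\ln Z_B\le\ln Z\le(1-\beps)\ln Z_B$, and the second inequality is trivial if $\beps\ge1$. This proves (b).

For (c), let $\mathcal U(x)=|x|^2/2+U(x)$ and $\mathcal U_0=\min\mathcal U$. Strong convexity gives $0\le\mathcal U_0\le|\ln Z|$. The integral $M(a)=\int e^{-(\mathcal U-\mathcal U_0)/a}dx$ is nondecreasing in $a$. Dilating about the minimizer and using convexity shows that $a^{-N}M(a)$ is nonincreasing. Hence $|\ln(a^{-N/2}M(a)/M(1))|\le\frac N2|\ln a|$. Since $\cF(a)=-\mathcal U_0+a\ln((2\pi a)^{-N/2}M(a))$, we obtain
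\[
|\cF(a)-\ln Z|\le|a-1|\,|\ln Z|+\frac{aN}2|\ln a| .
\]
With $a=1/(1\pm\beps)$ and $\beps\le1/8$, this and \eqref{eq:sandwich} give the first bound in (c).

Let $\Psi_0(h)\le0$ be the exact log-evidence for the prior $\mathcal N(h,I)$. Its Hessian is a covariance matrix minus $I$, and $\nabla\Psi_0(0)=\langle x\rangle$. So
\[
\Psi_0(h)\ge\ln Z+h\cdot\langle x\rangle-|h|^2/2 .
\]
Taking $h=\langle x\rangle$ gives $|\langle x\rangle|^2\le2|\ln Z|$, and then $|\Psi_0(h)|\le2|\ln Z|+|h|^2$ for all $h$. Concavity of $\Psi$ gives
\begin{equation}\label{eq:tangent}
\Psi(h,1)\le\ln Z_B+h\cdot m_B .
\end{equation}
Now take $h=\langle x\rangle-m_B$, and apply the first bound in (c) to the original factors and to those shifted by $F_\mu\cdot h$:
\[
\frac{|h|^2}2\le[\Psi_0(h)-\Psi(h,1)]-[\ln Z-\ln Z_B]\le2\beps\,(2N+3|\ln Z|+|h|^2).
\]
As $2\beps\le1/4$, the second bound in (c) follows. \qed

\section{Specialization to Gaussian pools}\label{app:gauss}

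For a set $A$ of at most $N$ samples, define
\[
\mathsf e(A)=\ln\det(F_AF_A^\top)-\int_0^{|A|}\ln(1-x/N)\,dx .
\]
Call the pool \emph{$\eta$-regular} if $\mathsf e(A)\le\eta|A|$ whenever $|A|\le N$, and $\mathsf e(A)\ge-\eta|A|$ whenever $|A|\le(1-\eta)N$. Theorem~\ref{thm:pool} follows from the next two lemmas, together with $\ln(eP)/N\le2\rho^2$.

\subsection{From Gram determinants to degrees of freedom}

\begin{lemma}
If $2/\sqrt N\le\eta\le1/10$ and $F$ is $\eta$-regular, then $\varepsilon(F)\le C\eta\ln(1/\eta)$.
\end{lemma}

\begin{proof}
\emph{Log-determinants.} Let
\[
\Lambda(D)=\min_{\sigma>0}\Big\{\sum_\mu\ln(1+\sigma D_\mu)+N(\sigma-1-\ln\sigma)\Big\}.
\]
The minimum is at $\sigma=1-k/N$, where $k=k(D)$. Let $A$ be a random set containing each $\mu$ independently with probability $\sigma D_\mu/(1+\sigma D_\mu)$. Then $\E|A|=k$ and $\Var|A|\le k$. The Cauchy--Binet formula $\det(I+F^\top DF)=\sum_A\det(F_AF_A^\top)\prod_{\mu\in A}D_\mu$ can be rewritten as
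\[
\det(I+F^\top DF)=e^{\Lambda(D)}\,\E\big[\mathbf 1_{|A|\le N}\,e^{\mathsf e(A)-T(|A|)}\big],\qquad T(j)=(N-j)\ln\frac{N-j}{N-k}+j-k .
\]
Since $0\le x\ln x-x+1\le(x-1)^2$, we have $0\le T(j)\le(j-k)^2/(N-k)$.

The expectation is at most $\E e^{\eta|A|}\le e^{2\eta k}$. For a lower bound, suppose $k\le(1-2\eta)N$. By Chebyshev's inequality, the event $|A|\le(1-\eta)N$ fails with probability at most $k/(\eta N)^2\le k/(4N)\le1/4$. Restrict to this event and apply Jensen's inequality conditionally on it. The logarithm of the expectation is at least
\[
-\frac43\Big(\frac k{4N}+\eta k+\frac{k}{2\eta N}\Big)\ge-2\eta k .
\]
Thus
\begin{equation}\label{eq:logdet}
|\ln\det(I+F^\top DF)-\Lambda(D)|\le2\eta\,k(D)\qquad\text{if }k(D)\le(1-2\eta)N .
\end{equation}

\emph{Differentiation.} Put $f(\theta)=\ln\det(I+e^\theta F^\top DF)-\Lambda(e^\theta D)$, so that $f'(\theta)=\df(e^\theta D)-k(e^\theta D)$. Both terms have the form
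\begin{equation}\label{eq:stieltjes}
N\int\frac{e^\theta s}{1+e^\theta s}\,\pi(ds)
\end{equation}
for a probability measure $\pi$ on $[0,\infty)$. For $\df$ this is the spectral theorem. For $k$ we use the Marchenko--Pastur theorem \cite{MP,SB}. It provides a measure whose transform $G=\int\pi(ds)/(s+\lambda)$ satisfies $1/G=\lambda+N^{-1}\sum_\mu D_\mu/(1+D_\mu G)$ for all $\lambda>0$. With $\lambda=e^{-\theta}$ and $\lambda G=1-k/N$, this is \eqref{eq:mp}.

Suppose $k(eD)\le(1-2\eta)N$, and write $k=k(D)$. By \eqref{eq:stieltjes}, $k(e^\theta D)\le ek$ on $[-1,1]$. By \eqref{eq:logdet}, $|f|\le2e\eta k$ there. In particular
\[
\df(D)\le\int_0^1\df(e^\theta D)\,d\theta\le ek+4e\eta k\le4k .
\]
For complex $|\theta|\le1$, the integrand in \eqref{eq:stieltjes} has modulus at most $\sqrt2e\,s/(1+s)$. So $f$ extends analytically to the unit disc, with $|f'|\le20k$ and $|f|\le21k$. On the real diameter, $|f|\le21k\eta$.

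In either half-disc, the harmonic measure of the arc seen from $\theta$ is $\frac2\pi|\arg\frac{1+\theta}{1-\theta}|$, which is at most $2|\theta|$ for $|\theta|\le1/2$. Since $\ln|f|$ is subharmonic, $|f(\theta)|\le21k\,\eta^{1-2|\theta|}$ there. Cauchy's estimate on the circle of radius $1/\ln(1/\eta)$ yields
\[
|\df(D)-k(D)|=|f'(0)|\le21e^2\,\eta\ln(1/\eta)\,k(D).
\]

\emph{Large weights.} If $k(eD)>(1-2\eta)N$, choose $b<1$ with $k(ebD)=(1-2\eta)N$. By \eqref{eq:stieltjes}, $N-k(bD)\le e(N-k(ebD))=2e\eta N$. By the previous step, both $k(bD)$ and $\df(bD)$ are at least $(1-C\eta\ln(1/\eta))N$. By monotonicity, $k(D)$ and $\df(D)$ lie between this number and $N$. Since $k(D)\ge(1-2e\eta)N\ge N/3$, the claim follows.
\end{proof}

\subsection{Gram determinants of a Gaussian pool}

\begin{lemma}
If $P\ge3$ and $\rho\le\rho_0$, a Gaussian pool is $\eta$-regular with $\eta=2\rho\ln(2e/\rho)+16\rho$, with probability at least $1-P^{-2}$.
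\end{lemma}

\begin{proof}
Fix $A$ with $|A|=j\ge1$. By Gram--Schmidt, $\det(F_AF_A^\top)=\prod_{i=1}^{j-1}B_i$, with independent $B_i\sim\mathrm{Beta}(\frac{N-i}2,\frac i2)$. With $\mathcal D=\Gamma'/\Gamma$,
\[
\ln\E B_i^s=\int_0^s\Big[\mathcal D\Big(\frac{N-i}2+x\Big)-\mathcal D\Big(\frac N2+x\Big)\Big]dx .
\]
Recall that $\mathcal D(x)-\ln x$ is negative and increasing, and that $\mathcal D(x)\ge\ln(x-1)$. Put $u=\rho N$ and $s=u/2-1$. For $\rho_0$ small, $u=\ln P/\rho\ge4$, so $s\ge u/4$, and $u\le N/2$. We obtain
\[
\ln\E B_i^s\le s\ln\frac{N-i+2s}N,\qquad \ln\E B_i^{-s}\le s\ln\frac N{N-i-u}\quad(i<N-u).
\]
Comparing sums with integrals gives
\begin{align*}
\ln\E e^{s\,\mathsf e(A)}&\le s\int_0^j\ln\Big(1+\frac u{N-x}\Big)dx&&(j\le N),\\
\ln\E e^{-s\,\mathsf e(A)}&\le s\int_0^j\ln\Big(1+\frac u{N-u-x}\Big)dx&&(j\le N-u).
\end{align*}
The integrands are increasing, and $\int_0^N\ln(1+u/x)dx\le u\ln(2e/\rho)$. So both right sides are at most $2sj\rho\ln(2e/\rho)$. By Markov's inequality, each of the two conditions on $\mathsf e(A)$ fails with probability at most $e^{-16\rho sj}\le P^{-4j}$. The total probability of failure is at most $2\sum_{j\ge1}P^{-3j}\le P^{-2}$.
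\end{proof}

\section{Label uncertainties and convergence of damped AMP}\label{app:algo}

We work in the setting of section~\ref{sec:algo}. By Theorem~\ref{thm:pool}, (S2) and a union bound, there is $c_0=c_0(\alpha)>0$ such that, with probability tending to one,
\begin{equation}\label{eq:event}
\beps\le C\frac{\ln^{5/2}N}{\sqrt N},\qquad\|F\|\le C,\qquad |F_A^\top g_A|\ge\tfrac12|g_A|\ \text{ for all }g\text{ and }|A|\le c_0N .
\end{equation}
On this event, $\ln Z_B\ge2\ln Z\ge2N\ln v_0$ for large $N$.

For the perceptron, $J_\mu$ depends only on $z/\sqrt V$. Hence $zJ_z=-2VJ_V=w$, and at the fixed point $|m_B|^2=\sum_\mu w_\mu=N(1-V_B)$. Since $J_\mu\le0$, \eqref{eq:bethe} gives $\ln Z_B\le\frac N2\ln V_B$. Therefore
\begin{equation}
v_0^4\le V_B\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:pred}}

Write $\bar m=\langle x\rangle$ and $\bar V=\langle|x-\bar m|^2\rangle/N$. Conditioning on a cone does not change the law of $|x|$, so $\bar V=1-|\bar m|^2/N$. Theorem~\ref{thm:main}(c) then gives
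\begin{equation}\label{eq:mV}
|\bar m-m_B|^2/N+|\bar V-V_B|^2\le C\beps .
\end{equation}
In particular $\bar V\ge v_0^4/2$ for large $N$.

Fix $(S,y)$ and the rows in $S$. For a unit vector $\theta$, let
\[
G_a(\theta)=\langle(\theta\cdot(x-\bar m)-a)_+\rangle,\qquad \zeta(\theta)=\sup_a\big|G_a(\theta)-\E(\sqrt{\bar V}\xi-a)_+\big| .
\]
By (S1), each $G_a$ is $1$-Lipschitz and $\Var|x-\bar m|\le1$. For uniform $\theta$, the variable $\theta\cdot(x-\bar m)$ has the law of $|x-\bar m|\theta_1$. Likewise $\xi$ has the law of $|x'|\theta_1$, with $x'$ an independent standard Gaussian vector. Comparing the two radii gives $|\E_\theta G_a-\E(\sqrt{\bar V}\xi-a)_+|\le4/\sqrt N$.

Both functions of $a$ are $1$-Lipschitz, and both are within $1/N$ of $(-a)_+$ when $|a|\ge N$. Applying (S3) on the grid $[-N,N]\cap N^{-1}\mathbb Z$ therefore gives $\E_\theta e^{cN\zeta^2}\le CN^2$. The rows outside $S$ are independent and uniform. Markov's inequality and a union bound over the at most $3^P$ pairs $(S,y)$ show that, with probability at least $1-e^{-N}$,
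\[
\sum_{\mu\notin S}\zeta(F_\mu)^2\le C\ln N\qquad\text{for all realizable }(S,y).
\]

For $b>0$, the posterior probability of $\theta\cdot(x-\bar m)>a$ lies between $(G_a-G_{a+b})/b$ and $(G_{a-b}-G_a)/b$. It thus differs from its Gaussian counterpart by at most $2\zeta/b+Cb$. Optimizing in $b$ and taking $a=-\theta\cdot\bar m$ gives
\[
\Big[\langle\sign(\theta\cdot x)\rangle-\erf\big(\theta\cdot\bar m/\sqrt{2\bar V}\big)\Big]^2\le C\zeta(\theta).
\]
By Cauchy--Schwarz, the sum of these errors over $\mu\notin S$ is at most $C\sqrt{N\ln N}$. Finally, $\erf(\omega/\sqrt{2V})$ is Lipschitz in $(\omega,V)$ for $V\ge v_0^4/2$. By \eqref{eq:mV} and $\|F\|\le C$, replacing $(\bar m,\bar V)$ by $(m_B,V_B)$ contributes at most $C\beps N$ to the sum of squares. \qed

\subsection{Proof of Theorem~\ref{thm:algo}}

Absorb the labels into the rows. The coordinates of $g^t$ outside $S$ stay zero, so we discard those rows, keeping the same $\gamma$. Fix $V\in[v_0^4,1]$. Let $m(V)$ maximize $\cB(\cdot,V)$, let $\phi(V)=\cB(m(V),V)$, and put $z^*=Fm(V)$ and $g^*_\mu=J_z(z_\mu^*,V)$. Then $m(V)=F^\top g^*$, and the score \eqref{eq:score} of $g^*$ is $\phi(V)$. Taking $z=z^*_\mu$ in \eqref{eq:score} shows that
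\begin{equation}\label{eq:gap}
E_t:=\Omega_V(g^t)-\Omega_V(g^*)\ge\tfrac12|m^t-m(V)|^2 .
\end{equation}

\emph{Convergence at fixed $V$.} Write $g=g^t$, $z=Fm^t$, $g^+=\partial_\omega L(z-Vg,V)$ and $d=g^+-g$, so that $g^{t+1}=g+\gamma d$. By Lemma~\ref{lem:scalar}, $J_z(z+Vd,V)=g^+$ coordinatewise. Hence $-(z+Vd)$ is a subgradient at $g^+$ of the convex sum in $\Omega_V$. The quadratic part of $\Omega_V$ has gradient $z$ at $g$ and Hessian at most $V/\gamma$. These facts give, for every $g'$,
\[
\Omega_V(g^{t+1})\le(1-\gamma)\Omega_V(g)+\gamma\Omega_V(g')-\gamma V\,d\cdot(g-g')-\frac{\gamma V}2|d|^2 .
\]
With $g'=g$, this shows that $E_t$ is nonincreasing. With $g'=g^*$ and $\gamma\le1$, it gives
\[
E_{t+1}+\frac V2|g^{t+1}-g^*|^2\le(1-\gamma)E_t+\frac V2|g^t-g^*|^2 .
\]
Summing over the steps, we get $E_t\le(E_0+V|g^*|^2/2)/(\gamma t)$.

\emph{Uniform bounds.} The trial point $m_B\sqrt{V/V_B}$ shows that
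\[
\Omega_V(g^*)=-\tfrac12|m(V)|^2+\sum_\mu J(z_\mu^*,V)\ge-CN .
\]
Since $\Omega_V(0)\le0$, we have $E_0\le CN$. Also $|m(V)|^2\le CN$ and $\sum_\mu|J(z_\mu^*,V)|\le CN$.

Taking $g=1/z$ in \eqref{eq:Jg} gives $J(z,V)\le\ln(ez/\sqrt{2\pi V})$. Together with $0\le g_\mu^*z_\mu^*=w_\mu\le1$, this yields $0\le g^*_\mu\le Ce^{|J(z_\mu^*,V)|}$. So $g_\mu^*\le C$ outside a set $A$ of at most $c_0N$ samples. By \eqref{eq:event},
\[
|g^*_A|\le2|F_A^\top g^*_A|\le2\big(|m(V)|+\|F\|\,|g^*_{A^c}|\big)\le C\sqrt N .
\]
Hence $E_t\le CN/t$, uniformly in the training set and in $V$.

\emph{The scan.} After $\lceil1/\delta\rceil$ steps, each score lies in $[\phi(V),\phi(V)+C\delta N]$. By Lemma~\ref{lem:scalar}, $|\phi'(V)|\le(N+P)/V\le CN$. The maximum of $\phi$ is $\ln Z_B$, attained at $V_B\in[v_0^4,1]$. So $|\ln\hat v-\ln v_B|\le C\delta$, and the winning value $\hat V$ satisfies $\phi(\hat V)\ge\ln Z_B-C\delta N$.

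For any $(m,V)$ and $h$, we have $\cB(m,V)+h\cdot m-|h|^2/2\le\Psi(h,1)$. With \eqref{eq:tangent} and $h=m-m_B$, this gives $\cB(m,V)\le\ln Z_B-\frac12|m-m_B|^2$. Therefore $|m(\hat V)-m_B|^2\le C\delta N$, and \eqref{eq:gap} completes the proof. \qed

\section{Training sets on which the approximation fails}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

We select many pairs of samples with a fixed small correlation $r$, and give them all the label $+1$. Let $J$ correspond to the factor $\mathbf 1\{z\ge0\}$.

\emph{One pair.} Its exact log-evidence is
\[
\ell(r)=\ln\Big(\frac14+\frac{\arcsin r}{2\pi}\Big)=-2\ln2+\frac{2r}\pi-\frac{2r^2}{\pi^2}+O(r^3).
\]
Let $\chi(g)=g^2+2\sup_z\{J(z,1)-gz\}$. At $\omega=0$ and $V=1$, we have $z=J_z=g_0:=\sqrt{2/\pi}$ and $w=2/\pi$. Hence $\chi(g_0)=-2\ln2$, $\chi'(g_0)=0$ and $\chi''(g_0)=2+2/D=\pi$. For $g=g_0(1-2r/\pi)$,
\[
b(r):=\chi(g)+rg^2=-2\ln2+\frac{2r}\pi-\frac{4r^2}{\pi^2}+O(r^3).
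\]
Fix $r\in(0,\min(1,\sqrt c)/2)$ small enough that $\ell(r)>b(r)$.

\emph{Many pairs.} Let $p=\lfloor nN\rfloor$ for a small $n>0$. Reserve $p$ disjoint groups of $\lfloor e^{cN/2}\rfloor$ samples. In each group, take the first sample and the first other sample whose scalar product with it lies in $[r,r+N^{-1/2}]$. A candidate qualifies with probability at least $e^{-r^2N}$ for large $N$, so all the groups succeed with high probability.

The selection depends only on scalar products. After orthonormalization, the pairs are therefore independent uniform two-frames. They can be generated by applying Gram--Schmidt to the pairs of rows of a $2p\times N$ Gaussian matrix. By (S2), with high probability the selected set $S$ satisfies
\[
(1-\delta)R\preceq F_SF_S^\top\preceq(1+\delta)R,\qquad \delta=C\sqrt n,
\]
where $R$ is block diagonal with $2\times2$ correlation blocks of parameter $r$.

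The density of $\mathcal N(0,F_SF_S^\top)$ is at least $(\frac{1-\delta}{1+\delta})^p$ times that of $\mathcal N(0,(1-\delta)R)$. Integrating over the positive orthant gives $\ln Z\ge p(\ell(r)-C\delta)$.

On the Bethe side, $N(1-V_B)=\sum_\mu w_\mu\le2p$, so $V_B\in[1-2n,1]$. Substitute $m_B=\sqrt{V_B}\,m$ in \eqref{eq:bethe}, and use $J\le0$ and scale invariance:
\[
\ln Z_B\le V_B\Big[-\frac{|m|^2}2+\sum_{\mu\in S}J(F_\mu\cdot m,1)\Big].
\]
Since $-\frac12|m|^2\le\frac12g^2|\sum_SF_\mu|^2-g\sum_SF_\mu\cdot m$, the bracket is at most $p(b(r)+C\delta)$. So $\ln Z_B\le p(b(r)+C\delta)$, after enlarging $C$. For $n$ small enough, $\ln Z-\ln Z_B\ge c'N$, $|S|\le N$ and $v\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

Put the factor $e^{-Nz^2/2}$ on each sample of $S$. Then $\ln Z=-\frac12\ln\det(I+NF_SF_S^\top)$. Also $J(z,V)=-\frac12Nz^2-\frac12\ln(1+NV)$, so $Z_B$ depends only on $|S|$.

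Group the first $2p$ samples into pairs, with $p=\lfloor N/8\rfloor$. Build $S_+$ by taking from each pair in turn the sample farther from the span of those already taken. Build $S_-$ by taking the closer one. Then $\ln\det(F_{S_\pm}F_{S_\pm}^\top)$ is a sum of independent terms, the $i$th being the maximum or the minimum of two independent copies of $\ln B_i$.

Each term has variance $O(1/N)$. For $N/16\le i<p$, the central limit theorem for Beta variables shows that the means of the maximum and the minimum differ by at least $c/\sqrt N$. By Chebyshev's inequality, the two log-determinants differ by at least $c\sqrt N$ with high probability.

By (S2), with high probability both Gram matrices have all their eigenvalues in $[1/9,9]$. Hence
\[
\ln\det(I+NF_{S_\pm}F_{S_\pm}^\top)=p\ln N+\ln\det(F_{S_\pm}F_{S_\pm}^\top)+O(1).
\]
The two sets thus have the same $Z_B$, while their values of $\ln Z$ differ by at least $c\sqrt N$. One of them has the claimed error. \qed

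\end{document}
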